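\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Block VR-PCA:\\ A Short Convergence Proof via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Shamir's theorem \cite{shamir2016fast}
on the exponential convergence of the block VR-PCA algorithm. The proof treats
the error as a least-squares residual, which removes the orthonormalization
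step from the analysis, and then controls a whole epoch with one stopped
process. It yields explicit constants, and shows that the step size and epoch
length need not depend on the number of singular vectors being computed.
\end{abstract}

\section{Introduction}

Given a $d\times n$ matrix $X=(\bx_1,\ldots,\bx_n)$, we wish to compute the
subspace spanned by the $k$ leading eigenvectors of $A=\frac1n XX^\top$. The
VR-PCA algorithm \cite{shamir2015stochastic} does so by combining Oja's
stochastic iteration \cite{oja1982} with the variance reduction technique of
\cite{johnson2013}. The main theorem of Shamir \cite{shamir2016fast} states
that, given an eigengap and a warm start, a block version of this algorithm
reaches accuracy $\epsilon$ in $\Ocal(\log(1/\epsilon))$ epochs.

The proof in \cite{shamir2016fast} takes thirteen lemmas. Much of the effort is
caused by the orthonormalization $W'\mapsto W'(W'^\top W')^{-1/2}$, which puts
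the inverse of a random matrix into the error. It is handled by a second-order
matrix Taylor expansion and a series of trace inequalities. One probabilistic
argument then keeps the iterates near the optimum, and a second shows that they
make progress.

We are not aware of another proof of this theorem, although related algorithms
have been studied extensively. The analyses of Oja's iteration for $k>1$ in
\cite{allenzhu2017,huang2021}, and the recent reduction to $k=1$ by exterior
powers \cite{pham2026}, concern updates that multiply the iterate by independent
random matrices. The VR-PCA update is not of this form. Riemannian methods that
use variance reduction or gradient aggregation are treated in
\cite{xu2016,liu2019,wang2026}. Closest to our argument is Tang's analysis of
the matrix Krasulina method for data of rank $k$ \cite{tang2019}. It derives a
pathwise recurrence similar to ours by estimating the inverse Gram matrix, and
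then treats stability and progress separately.

This paper proves the full theorem of \cite{shamir2016fast} with three short
lemmas. The main points are the following:
\begin{itemize}
\item The error of an iterate is the value of a least-squares problem over its
column space, so any choice of coefficients bounds it from above. We choose the
coefficients \emph{before} the next column of $X$ is sampled. The residual is
then affine in the noise, and the one-step recurrence follows by expanding a
square.
\item A single stopping argument shows that the error stays below a decreasing
curve throughout an epoch. This gives stability and progress together.
\item The resulting conditions on the parameters do not involve $k$. The $k^3$
in the runtime bound of \cite{shamir2016fast} therefore improves to $k$
(Section~\ref{sec:alg}).
\end{itemize}

Several ingredients are borrowed. The error measure, the splitting of the update
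into a power step and noise, and the alignment bound (Lemma~\ref{lem:align},
reproved here) are from \cite{shamir2016fast}. Our choice of coefficients adapts
the classical analysis of deterministic subspace iteration, where a test vector
is divided by the corresponding eigenvalue \cite[Chapter 5]{saad2011}.
Exponential supermartingales were used for stochastic PCA in
\cite{balsubramani2013,tang2019}. Absorbing the noise into the contraction
inside a moment generating function follows \cite{harvey2019}, and the exit-time
bound is a standard one \cite{kushner1967}. No result of these works is assumed
in the proof.

\section{Some Preliminaries and Notation}\label{sec:prelim}

We write $\norm{\cdot}_F$ and $\norm{\cdot}_{sp}$ for the Frobenius and spectral
norms, and $\inner{G,H}=\Tr(G^\top H)$. Let $s_1\geq\ldots\geq s_d\geq 0$ be the
eigenvalues of $A=\frac1n\sum_{i=1}^n\bx_i\bx_i^\top$, and let the columns of
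$V\in\reals^{d\times k}$ be orthonormal eigenvectors for $s_1,\ldots,s_k$, where
$k<d$. A \emph{frame} is a $d\times k$ matrix with orthonormal columns. The
\emph{error} of a frame $W$ is
\[
b(W)=k-\norm{V^\top W}_F^2 .
\]
Since $WW^\top$ is the orthogonal projection onto the column space of $W$,
Pythagoras' theorem gives
\begin{equation}\label{eq:ls}
b(W)=\norm{V-WW^\top V}_F^2=\min_{C\in\reals^{k\times k}}\norm{V-WC}_F^2 .
\end{equation}
For any two frames $W,\tilde W$, expanding the square gives
\begin{equation}\label{eq:proj}
\norm{WW^\top-\tilde W\tilde W^\top}_F^2=2\left(k-\norm{W^\top\tilde W}_F^2\right).
\end{equation}
Finally, if $\xi$ is a zero-mean random variable with $|\xi|\leq h$, then
convexity of the exponential gives Hoeffding's bound
\begin{equation}\label{eq:hoeffding}
\E[e^{\theta\xi}]\leq\cosh(\theta h)\leq e^{\theta^2h^2/2}
\qquad\text{for all }\theta\in\reals .
\end{equation}

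\section{The Block VR-PCA Algorithm and Its Convergence}\label{sec:alg}

Algorithm~\ref{alg:block} is the block method of \cite{shamir2016fast}. Each
epoch makes one pass over the data to multiply a reference frame by $A$, and
then takes $m$ stochastic steps. The orthogonal matrix $B_t$ aligns the
reference frame with the current iterate.

\begin{algorithm}[H]
\caption{Block VR-PCA}\label{alg:block}
\begin{algorithmic}
\STATE \textbf{Input:} Data $\bx_1,\ldots,\bx_n$, frame $\tilde W_0$, step size $\eta>0$, epoch length $m$
\FOR{$s=1,2,\ldots$}
  \STATE $\tilde U=\frac1n\sum_{i=1}^n\bx_i(\bx_i^\top\tilde W_{s-1})$ and $W_0=\tilde W_{s-1}$
  \FOR{$t=0,1,\ldots,m-1$}
    \STATE $B_t=QP^\top$, where $W_t^\top\tilde W_{s-1}=P\Sigma Q^\top$ is an SVD
    \STATE Draw $i_t$ uniformly from $\{1,\ldots,n\}$, independently of the past
    \STATE $W'_{t+1}=W_t+\eta\left(\bx_{i_t}\bx_{i_t}^\top(W_t-\tilde W_{s-1}B_t)+\tilde UB_t\right)$
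    \STATE $W_{t+1}=W'_{t+1}\left(W_{t+1}^{\prime\top}W'_{t+1}\right)^{-1/2}$
  \ENDFOR
  \STATE $\tilde W_s=W_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that
\begin{itemize}
\item $\max_i\norm{\bx_i}^2\leq r$;
\item $s_k-s_{k+1}=\lambda>0$;
\item $k-\norm{V^\top\tilde W_0}_F^2\leq\frac12$.
\end{itemize}
Fix $\delta,\epsilon\in(0,1)$, and run Algorithm~\ref{alg:block} with any
$\eta,m$ satisfying
\begin{equation}\label{eq:cond}
\eta\leq\frac{10^{-5}\,\delta^2\lambda}{r^2},\qquad
m\geq\frac{40\log(2/\delta)}{\eta\lambda},\qquad
m\eta^2r^2\leq 1 .
\end{equation}
Then after $T=\left\lceil\frac{\log(1/\epsilon)}{\log(2/\delta)}\right\rceil$
epochs, with probability at least $1-\lceil\log_2(1/\epsilon)\rceil\delta$,
\[
k-\norm{V^\top\tilde W_T}_F^2\leq\epsilon .
\]
\end{theorem}

Theorem 1 of \cite{shamir2016fast} has the same conclusion and the same first
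two conditions on $\eta,m$, with unspecified constants $c,c'$. Its third
condition is
\[
km\eta^2r^2+rk\sqrt{m\eta^2\log(2/\delta)}\leq c'',
\]
which implies ours when $c''=1$. It therefore follows from
Theorem~\ref{thm:main}, with $c=10^{-5}$, $c'=40$ and $c''=1$.\footnote{The
stopping argument also avoids two delicate points in the July 2015 version of
\cite{shamir2016fast}. The recurrence there is conditioned on an event involving
future iterates. Also, the iterates are required to keep error at most
$\frac12$, which leaves no room when the initial error equals $\frac12$.}

An epoch costs $\Ocal(ndk+mdk^2)$ operations. Tuning the parameters so that each
epoch halves the error bound leads to the following guarantee.

\begin{corollary}\label{cor:main}
Under the three itemized assumptions of Theorem~\ref{thm:main}, let
$p,\epsilon\in(0,1)$ and $T=\lceil\log_2(1/\epsilon)\rceil$. For suitable
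$\eta,m$, Algorithm~\ref{alg:block} achieves $b(\tilde W_T)\leq\epsilon$ with
probability at least $1-p$, in runtime
\[
\Ocal\left(dk\left(n+\frac{r^2k}{\lambda^2}\log\frac{4T}{p}\right)T\right).
\]
\end{corollary}

For comparison, the runtime stated in \cite{shamir2016fast}, where the
confidence parameter is treated as a constant, is
$\Ocal\big(dk(n+r^2k^3/\lambda^2)\log(1/\epsilon)\big)$.

\section{Proofs}\label{sec:proofs}

Replacing $\bx_i,\eta,\lambda,r$ by $\bx_i/\sqrt r,\ \eta r,\ \lambda/r,\ 1$
changes neither the iterates nor \eqref{eq:cond}. We therefore assume $r=1$. In
particular, $\lambda$ and all the $s_i$ lie in $[0,1]$. We also assume
$\eta\leq\lambda/80$, as implied by \eqref{eq:cond}, and define
\[
a=\frac{\eta\lambda}{20},\qquad \theta=\frac{\lambda}{400\eta},
\qquad\text{so that}\qquad 20\,\theta\eta^2=a .
\]

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Auxiliary Lemmas}

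The first lemma will bound the noise, and the second describes a step without
noise.

\begin{lemma}\label{lem:align}
Let $W,\tilde W$ be frames, let $W^\top\tilde W=P\Sigma Q^\top$ be an SVD, and
let $B=QP^\top$. Then $\norm{W-\tilde WB}_F^2\leq 4b(W)+4b(\tilde W)$.
\end{lemma}
\begin{proof}
The diagonal entries of $\Sigma$ lie in $[0,1]$. Using \eqref{eq:proj} for the
last equality in each line,
\begin{align*}
\norm{W-\tilde WB}_F^2&=2(k-\Tr\Sigma)\leq 2(k-\Tr\Sigma^2)
=\norm{WW^\top-\tilde W\tilde W^\top}_F^2\\
&\leq 2\norm{WW^\top-VV^\top}_F^2+2\norm{\tilde W\tilde W^\top-VV^\top}_F^2
=4b(W)+4b(\tilde W).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:power}
Let $W$ be a frame with $b=b(W)\leq\frac34$. Let
$D=\diag(1+\eta s_1,\ldots,1+\eta s_k)$ and $C=W^\top VD^{-1}$. Then
$\norm{C}_{sp}\leq 1$ and
\[
\norm{V-(I+\eta A)WC}_F^2\leq(1-2a)\,b .
\]
\end{lemma}
\begin{proof}
Each factor of $C$ has spectral norm at most $1$. Let $R=(I-WW^\top)V$, so that
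$\norm{R}_F^2=b$. Since $(I+\eta A)V=VD$, we have
\[
V-(I+\eta A)WC=(I+\eta A)RD^{-1}.
\]
Choose orthonormal coordinates in which $A=\diag(s_1,\ldots,s_d)$ and $V$
consists of the first $k$ columns of $I$. The matrix above then has entries
$q_{ij}R_{ij}$, where
\[
q_{ij}=\frac{1+\eta s_i}{1+\eta s_j}=1-\frac{\eta(s_j-s_i)}{1+\eta s_j}.
\]
The top $k\times k$ block of $R$ is $V^\top R=R^\top R$. It is symmetric, and
its squared Frobenius norm is at most $b^2\leq\frac34b$. The remaining rows of
$R$ thus have total squared norm at least $\frac14b$.

For $i>k\geq j$, we have $q_{ij}^2\leq q_{ij}\leq1-\eta\lambda/2$. For
$i,j\leq k$, we have $q_{ij}q_{ji}=1$ and $|q_{ij}-1|\leq\eta$, so
$(q_{ij}^2-1)+(q_{ji}^2-1)=(q_{ij}-q_{ji})^2\leq4\eta^2$. Pairing the entries
$(i,j)$ and $(j,i)$ of the top block, and using $\eta\leq\lambda/80$, we get
\[
\sum_{i,j}(q_{ij}^2-1)R_{ij}^2\leq 2\eta^2b-\frac{\eta\lambda}{2}\cdot\frac b4
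\leq-\frac{\eta\lambda}{10}\,b=-2ab.\qedhere
\]
\end{proof}

\subsubsection{Main Proof}

In Parts I and II we fix an epoch and condition on everything that precedes it.
We denote its reference frame by $\tilde W=W_0$, and suppose that
$b(\tilde W)\leq\beta$ for some $\beta\in(0,\frac12]$. Let $z_t=b(W_t)/\beta$,
and let $\E_t$ denote expectation conditioned on $i_0,\ldots,i_{t-1}$.

\subsubsection*{Part I: A Recurrence for One Iteration}

The update can be written as
\[
W'_{t+1}=(I+\eta A)W_t+\eta N,\qquad
N=(\bx_{i_t}\bx_{i_t}^\top-A)(W_t-\tilde WB_t),\qquad \E_t[N]=0 .
\]
Both $\bx_{i_t}\bx_{i_t}^\top$ and $A$ lie between $0$ and $I$ in the
semidefinite order, so their difference has spectral norm at most $1$. In
particular $\norm{N}_{sp}\leq2$. The singular values of $W'_{t+1}$ are thus at
least $1-2\eta>0$, so $W_{t+1}$ is always well defined and has the same column
space as $W'_{t+1}$.

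Suppose that $z_t\leq\frac32$. Then $b(W_t)\leq\frac34$, and
Lemma~\ref{lem:align} gives $\norm{N}_F^2\leq10\beta$. Let $C$ be the matrix of
Lemma~\ref{lem:power} for $W=W_t$, and let $G=V-(I+\eta A)W_tC$. By
\eqref{eq:ls},
\[
b(W_{t+1})\leq\norm{V-W'_{t+1}C}_F^2=\norm{G-\eta NC}_F^2 .
\]
Here $\norm{G}_F^2\leq(1-2a)\beta z_t$ and $\norm{NC}_F^2\leq10\beta$, and
neither $C$ nor $G$ depends on $i_t$. Expand the square, divide by $\beta$, and
put $\xi=-2\eta\inner{G,NC}/\beta$. This gives
\begin{equation}\label{eq:rec}
z_{t+1}\leq(1-2a)z_t+10\eta^2+\xi,\qquad
\E_t[\xi]=0,\qquad \xi^2\leq40\eta^2z_t ,
\end{equation}
where the last bound follows from the Cauchy--Schwarz inequality.

\subsubsection*{Part II: Controlling One Epoch}

\begin{lemma}\label{lem:epoch}
For any $\gamma\in(0,\frac12]$, with probability at least
$1-(1+2am)e^{-\theta\gamma}$,
\[
b(W_t)\leq\left((1-a)^t+\gamma\right)\beta\qquad\text{for all }t=0,1,\ldots,m .
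\]
\end{lemma}
\begin{proof}
Let $Y_t=\exp\left(\theta\left(z_t-(1-a)^t\right)\right)$. Let $\tau$ be the
first $t\leq m$ at which the claimed inequality fails, that is, at which
$Y_t>e^{\theta\gamma}$, with $\tau=\infty$ if there is none. For
$t<\min\{\tau,m\}$ we have $z_t\leq\frac32$, so \eqref{eq:rec} and
\eqref{eq:hoeffding} give
\[
\E_t[e^{\theta z_{t+1}}]
\leq\exp\left(\theta(1-2a)z_t+10\theta\eta^2+20\theta^2\eta^2z_t\right)
=\exp\left(\theta(1-a)z_t+\frac a2\right).
\]
Multiplying by $\exp(-\theta(1-a)^{t+1})$ and applying the weighted AM--GM
inequality,
\[
\E_t[Y_{t+1}]\leq Y_t^{1-a}\left(\sqrt e\right)^a\leq(1-a)Y_t+a\sqrt e\leq Y_t+2a .
\]
The stopped process $Y_{\min\{t,\tau\}}$ starts at $Y_0\leq1$, and its
expectation grows by at most $2a$ per step. By Markov's inequality,
\[
\Pr(\tau\leq m)\leq e^{-\theta\gamma}\,\E[Y_{\min\{m,\tau\}}]
\leq(1+2am)e^{-\theta\gamma}.\qedhere
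\]
\end{proof}

\subsubsection*{Part III: Combining the Epochs}

The three conditions in \eqref{eq:cond} give, respectively,
\[
\theta\geq\frac{250}{\delta^2},\qquad
(1-a)^m\leq e^{-am}\leq\frac{\delta^2}{4}\leq\frac\delta4,\qquad
2am=40\,\theta m\eta^2\leq40\,\theta .
\]
Apply Lemma~\ref{lem:epoch} with $\gamma=\delta/4$. An epoch that starts with
error at most $\beta\leq\frac12$ ends with error at most $\frac\delta2\beta$,
except with probability at most
\[
41\,\theta e^{-\theta\delta/4}\leq41\,\theta\cdot\frac{6}{(\theta\delta/4)^3}
=\frac{15744}{\theta^2\delta^3}\leq\frac{15744}{250^2}\,\delta<\delta ,
\]
where we used $e^x\geq x^3/6$. We apply this to each epoch $s=1,\ldots,T$ with
$\beta=\frac12(\delta/2)^{s-1}$, conditioned on any history in which the earlier
epochs succeeded. By a union bound over the first epoch to fail, with
probability at least $1-T\delta$,
\[
b(\tilde W_T)\leq\frac12\left(\frac\delta2\right)^T\leq\epsilon .
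\]
Since $\log(2/\delta)\geq\log2$, we have $T\leq\lceil\log_2(1/\epsilon)\rceil$,
and the theorem follows.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

Still assuming $r=1$, take $\eta=\lambda/(1600\log(4T/p))\leq\lambda/80$ and
$m=\lceil28/(\eta\lambda)\rceil$. Then $(1-a)^m\leq e^{-1.4}\leq\frac14$,
$\,2am\leq2.8+2a\leq3$, and $\theta/4=\log(4T/p)$. By Lemma~\ref{lem:epoch} with
$\gamma=\frac14$, each epoch halves the error bound, except with probability at
most $p/T$. Hence $b(\tilde W_T)\leq2^{-T}\leq\epsilon$ with probability at
least $1-p$. In the original scaling, $m=\Ocal(r^2\lambda^{-2}\log(4T/p))$,
which gives the stated runtime.\qed

\begin{thebibliography}{99}

\bibitem{allenzhu2017}
Z.~Allen-Zhu and Y.~Li.
First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate.
In \emph{FOCS}, 2017.

\bibitem{balsubramani2013}
A.~Balsubramani, S.~Dasgupta, and Y.~Freund.
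The fast convergence of incremental PCA.
In \emph{NIPS}, 2013.

\bibitem{harvey2019}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{COLT}, 2019.

\bibitem{huang2021}
D.~Huang, J.~Niles-Weed, and R.~Ward.
Streaming $k$-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates.
In \emph{COLT}, 2021.

\bibitem{johnson2013}
R.~Johnson and T.~Zhang.
Accelerating stochastic gradient descent using predictive variance reduction.
In \emph{NIPS}, 2013.

\bibitem{kushner1967}
H.~J. Kushner.
\emph{Stochastic Stability and Control}.
Academic Press, 1967.

\bibitem{liu2019}
H.~Liu, A.~M.-C. So, and W.~Wu.
Quadratic optimization with orthogonality constraint: explicit {\L}ojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods.
\emph{Mathematical Programming}, 2019.

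\bibitem{oja1982}
E.~Oja.
Simplified neuron model as a principal component analyzer.
\emph{Journal of Mathematical Biology}, 15:267--273, 1982.

\bibitem{pham2026}
T.~Pham, A.~Rinaldo, and P.~Sarkar.
Streaming PCA: averaging from a geometric perspective.
arXiv:2609.23332, 2026.

\bibitem{saad2011}
Y.~Saad.
\emph{Numerical Methods for Large Eigenvalue Problems}.
SIAM, revised edition, 2011.

\bibitem{shamir2015stochastic}
O.~Shamir.
A stochastic PCA and SVD algorithm with an exponential convergence rate.
In \emph{ICML}, 2015.

\bibitem{shamir2016fast}
O.~Shamir.
Fast stochastic algorithms for SVD and PCA: Convergence properties and convexity.
In \emph{ICML}, 2016. arXiv:1507.08788, July 2015.

\bibitem{tang2019}
C.~Tang.
Exponentially convergent stochastic $k$-PCA without variance reduction.
arXiv:1904.01750, 2019.

\bibitem{wang2026}
X.~Wang, J.~Hu, and H.-T. Wai.
Incremental aggregation on the Grassmannian for asynchronous eigenspace computation.
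arXiv:2608.04406, 2026.

\bibitem{xu2016}
Z.~Xu and Y.~Ke.
Stochastic variance reduced Riemannian eigensolver.
arXiv:1605.08233, 2016.

\end{thebibliography}

\end{document}
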